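# Finite-time distributed fixed-point computation and bargaining in exchange networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Each agent in an exchange network chooses at most one neighbor as a partner, and partners divide the value of their edge. Richert and Cortés gave continuous-time 2-hop dynamics that approach a Nash bargaining outcome asymptotically when the matching linear program has a unique solution and this solution is integral. Under the same assumption, we give discontinuous 1-hop dynamics whose outcome is exactly Nash from time $W$ on. Here $W$ is the largest edge weight, states start in $[0,W]$, and no state exceeds unit speed. The bound is independent of the network size and is optimal under this speed limit. A continuous variant comes to rest at a Nash outcome in finite time. We also bound the effects of delays, one-bit communication, and adversarial agents. Without uniqueness, if a stable outcome exists, edge labels and a small enough parameter $\eta$ yield an exact Nash allocation by time $2W+\eta$, together with the matching if the network is bipartite. The analysis rests on a finite-time result for maps that are nonexpansive in the maximum norm.**

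## I. Introduction

An exchange network is a weighted graph whose edges are possible partnerships. An outcome specifies who pairs with whom and how each pair divides its edge weight. It is stable if no two neighbors would both gain by pairing with each other, and balanced if partners gain equally over their best alternatives. Outcomes with both properties are called Nash.

Richert and Cortés [1, Theorem IV.6] showed that agents running continuous-time distributed dynamics approach such an outcome as time tends to infinity. Their list of future directions includes finite-time and event-triggered designs, convergence rates, delays, and adversarial agents. We ask how soon agents can reach an *exact* Nash outcome if they may revise their positions only at bounded speed. Under the hypothesis of [1], the answer does not depend on the number of agents.

*Literature review.* Balanced outcomes go back to Rochford [3], and Kleinberg and Tardos [4] computed them centrally on general graphs. For a given matching, Azar et al. [5] proved that local balancing converges, and [6] obtained rates on elementary graphs. The journal version [2] of [1] adds robustness to small perturbations, with convergence still asymptotic.

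The closest work is that of Bayati et al. [7]. They introduced the offer map used in Section IV, showed that it is nonexpansive, and related its fixed points to Nash outcomes. For $W=1$ and a unique integral optimum with gap $g$, their damped iteration yields a stable outcome with imbalance $\zeta$ on $n$ agents in $O(\max\{\zeta^{-2},n^4/g^2\})$ rounds. They also report exponential convergence when the Nash outcome is unique, and note that their iteration need not terminate. Halpern iteration [8] applied to their map would give $O(\max\{\zeta^{-1},n^2/g\})$ rounds with real-valued messages. We know of no published bargaining dynamics that attain an exact Nash outcome in time independent of the network size.

Sign and fractional-power feedback are established tools for finite-time convergence [9], [10], [11], and ternary feedback is used for self-triggered consensus in [12]. Murota and Shioura [13] bound the number of steepest descent steps for L-convex functions by a maximum-norm type distance, which is similar in spirit to Proposition III.2. Recent algorithms for general maximum-norm nonexpansive maps [14] are centralized.

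*Statement of contributions.* First, we show that moving each coordinate at unit speed toward its target finds a fixed point of a maximum-norm nonexpansive map with bounded range, in time independent of the dimension. The guarantee holds for each coordinate separately, whatever the others do within the speed limit.

Second, under the hypothesis of [1, Theorem IV.6], we replace asymptotic convergence with exact finite-time convergence and 2-hop information with 1-hop information (Theorem IV.4). The time bound is optimal among unit-speed procedures (Proposition IV.5).

Third, we give guarantees under imperfect communication and with any number of adversaries (Theorem IV.6). Using labels and a small parameter, we also remove the uniqueness assumption, except for selecting the matching in non-bipartite networks (Theorem IV.8).

The exact results hold in the model of [1], where agents observe their neighbors continuously. They are not bounds on communication rounds, which Theorem IV.6 counts separately.

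## II. Preliminaries

We write $\|\cdot\|$ for the maximum norm, $\mathbb R^N_+$ for the nonnegative orthant, and $z_+=\max\{z,0\}$. An empty maximum of nonnegative terms is $0$.

### A. Nonexpansive and piecewise affine maps

A map $T$ is *nonexpansive* if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$. It is *piecewise affine* if its domain is a finite union of closed polyhedra on each of which it is affine. Its *residual* is $r(x)=T(x)-x$, and $x$ is a *$\delta$-fixed point* if $\|r(x)\|\le\delta$.

Hoffman's theorem [15] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It has the following standard consequence.

**Lemma II.1 (Error bound).** *If $T:\mathbb R^N_+\to[0,W]^N$ is continuous and piecewise affine, there is $\kappa>0$ such that every $x$ lies within $\kappa\|r(x)\|$ of a fixed point.*

*Proof.* Fixed points exist by Brouwer's theorem. On a piece containing one, apply Hoffman's theorem. On any other piece, minimizing $\|r\|$ is a linear program, so the minimum is attained and is positive. The bound follows there because every fixed point is within $\|r(x)\|+W$ of $x$. ∎

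### B. Set-valued dynamical systems

A trajectory of $\dot x\in F(t,x)$ is a locally absolutely continuous curve satisfying the inclusion almost everywhere. Trajectories exist on $[0,\infty)$ if $F$ is bounded, measurable in $t$, upper semicontinuous in $x$, and has nonempty compact convex values [16]. We also use that, almost everywhere, a maximum of finitely many Lipschitz functions of time has the same derivative as any function attaining it.

### C. Graph theory

A network $\mathcal G=(\mathcal V,\mathcal E,w)$ is a simple undirected graph with $n$ vertices, at least one edge, and weights $w_{ij}>0$. The largest weight is $W$, and $\mathcal N_i$ is the set of neighbors of $i$. A matching is a set of disjoint edges. The matching linear program and its dual are

$$\max\Big\{\sum_{(i,j)\in\mathcal E}w_{ij}m_{ij}\;:\;m\ge0,\ \sum_{j\in\mathcal N_i}m_{ij}\le1\ \ \forall i\Big\},\tag{1}$$

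$$\min\Big\{\sum_{i\in\mathcal V}y_i\;:\;y\ge0,\ y_i+y_j\ge w_{ij}\ \ \forall (i,j)\in\mathcal E\Big\}.\tag{2}$$

If $\mathcal G$ is bipartite, the vertices of the feasible set of (1) are the matchings [17].

## III. Distributed fixed-point computation

Throughout this section, $T:\mathbb R^N_+\to[0,W]^N$ is an arbitrary nonexpansive map.

### A. Saturated dynamics for fixed points

For $\epsilon\ge0$, consider

$$\dot x_p\in\phi_\epsilon(r_p(x)),\qquad p=1,\dots,N.\tag{3}$$

For $\epsilon>0$, the feedback is the continuous function $\phi_\epsilon(z)=\operatorname{sgn}(z)\min\{1,\sqrt{|z|/\epsilon}\}$. For $\epsilon=0$, it is $\phi_0(z)=\operatorname{sgn}(z)$ when $z\neq0$, with $\phi_0(0)=[-1,1]$.

Extending $T$ by $x\mapsto T(x_+)$ shows that trajectories exist. Those starting in $\mathbb R^N_+$ stay there, since $x_p<0$ implies $r_p>0$. The box $[0,W]^N$ is invariant for the analogous reason.

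**Definition III.1 (Compliance).** Let $x:[0,\infty)\to\mathbb R^N_+$ be 1-Lipschitz and let $\delta\ge0$. Coordinate $p$ is *$\delta$-compliant* if $\dot x_p=\operatorname{sgn}r_p(x)$ at almost every time at which $|r_p(x)|>\delta$. •

Every coordinate of a trajectory of (3) is $\epsilon$-compliant. The key observation is that no target can outrun the coordinate pursuing it.

**Proposition III.2 (Dimension-free settling time).** *If coordinate $p$ is $\delta$-compliant, then $|r_p(x(t))|\le\delta$ for all $t\ge\max\{x_p(0),W-x_p(0)\}$.*

*Proof.* Since $T$ is nonexpansive, $u(t)=T_p(x(t))$ is 1-Lipschitz. Put $f=u-x_p$ and suppose $f(t)>\delta$ for some $t>0$. Let $s\ge0$ be the smallest number such that $f>\delta$ on $(s,t]$. On this interval, $\dot f=\dot u-1\le0$ almost everywhere. Hence $f(s)\ge f(t)>\delta$, and continuity forces $s=0$. Therefore

$$x_p(0)+t=x_p(t)<u(t)\le W.$$

If $f(t)<-\delta$, the same argument gives $x_p(0)-t=x_p(t)>u(t)\ge0$. In both cases $t<\max\{x_p(0),W-x_p(0)\}$. ∎

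In particular, for $\epsilon=0$, the state of (3) is an exact fixed point at every time from

$$t_*=\tfrac W2+\big\|x(0)-\tfrac W2\mathbf 1\big\|\tag{4}$$

on. The continuous feedback needs a little longer, and it also brings the state to rest.

**Proposition III.3 (Finite-time convergence under continuous feedback).** *Suppose $T$ is also piecewise affine. There is $C$, depending only on $T$, such that for every $\epsilon>0$, every trajectory of (3) is constant and equal to a fixed point for $t\ge t_*+C\epsilon$.*

*Proof.* Let $R(t)=\|r(x(t))\|$. Since $\|\dot x\|=\phi_\epsilon(R)$, we have $|\frac{d}{dt}T_p(x)|\le\phi_\epsilon(R)$ almost everywhere. Thus $\dot r_p\le0$ when $r_p=R$, and $\dot r_p\ge0$ when $r_p=-R$. So $R$ is nonincreasing.

The distance to any fixed point $x^*$ is also nonincreasing. Indeed, $x_p-x_p^*=\|x-x^*\|$ implies $T_p(x)\le x^*_p+\|x-x^*\|=x_p$, so $\dot x_p\le0$. The opposite sign is symmetric.

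Take $\kappa$ from Lemma II.1 and let $\theta=\frac12e^{-3\kappa}$. We claim that, for $0<\rho\le\epsilon$ and $t_1=t_0+3\kappa\sqrt{\rho\epsilon}$,

$$R(t_0)\le\rho\quad\Longrightarrow\quad R(t_1)\le(1-\theta)\rho.$$

Suppose instead that $r_p>(1-\theta)\rho$ at time $t_1$, the negative case being symmetric. Put $v=\sqrt{\rho/\epsilon}$ and $z=1-r_p/\rho$. Then $z\ge0$ on $[t_0,t_1]$ and $z(t_1)<\theta$. At almost every time in this interval with $z\le1$,

$$\rho\dot z\ge v\sqrt{1-z}-v\ge-vz.$$

Since $t_1-t_0=3\kappa\rho/v$, integrating backward from $t_1$ and using continuity gives $z<\theta e^{3\kappa}=\frac12$ on all of $[t_0,t_1]$. Hence $x_p$ increases by at least $3\kappa\rho/\sqrt2>2\kappa\rho$. But $x(t_0)$, and therefore $x(t_1)$, is within $\kappa\rho$ of one fixed point. This contradiction proves the claim.

Proposition III.2 gives $R(t_*)\le\epsilon$. Apply the claim successively with $\rho=(1-\theta)^k\epsilon$. Then $R$ vanishes after a further time of at most

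$$3\kappa\epsilon\sum_{k\ge0}(1-\theta)^{k/2}\le 6\kappa\epsilon/\theta.$$

From then on $\dot x=0$. ∎

### B. Multi-agent setting

Assign each coordinate to an agent. The dynamics (3) are *distributed over $\mathcal G$* if the owner of $p$ can evaluate $T_p$ from its incident weights, its own coordinates, and those of its neighbors. Compliance survives imperfect access to these data.

**Lemma III.4 (Imperfect implementations).**

(i) *Suppose $\dot x_p\in\phi_0(T_p(\hat x^p)-x_p)$ for each $p$, where the estimates $\hat x^p\ge0$ satisfy $\|\hat x^p(t)-x(t)\|\le\nu$. Then every coordinate is $\nu$-compliant.*

(ii) *Let $h>0$ and $x(0)\in h\mathbb Z_{\ge0}^N$. On $[kh,(k+1)h)$, set $\dot x_p=1$ if $r_p(x(kh))\ge0$ and $\dot x_p=-1$ otherwise. Then every coordinate is $2h$-compliant.*

*Proof.* Both curves are 1-Lipschitz, and they stay nonnegative because $T\ge0$. In (i), the residual is computed with error at most $\nu$. In (ii), it changes by at most $2h$ during a period. In each case, a residual larger than this bound in absolute value has the sign that the agent uses. ∎

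**Remark III.5 (Communication).** Since speeds are at most one, case (i) covers link-dependent, time-varying delays of at most $\nu$, with $x(t)=x(0)$ for $t<0$. It also covers rebroadcasting a coordinate whenever it has moved by $\nu$, in which case its broadcasts are at least $\nu$ apart. In case (ii), starting from $0$, one bit per coordinate per period keeps all neighbors exactly informed. •

## IV. Bargaining in exchange networks

For $\alpha\in\mathbb R^n$, the best alternative of $i$ to its neighbor $j$ is

$$\mathtt{ba}_{i\setminus j}(\alpha)=\max_{k\in\mathcal N_i\setminus j}(w_{ik}-\alpha_k)_+.$$

**Definition IV.1 (Outcomes).** An *outcome* $(M,\alpha)$ consists of a matching and an allocation, with $\alpha_i+\alpha_j=w_{ij}$ on $M$ and $\alpha_k=0$ for unmatched $k$. It is *stable* if $\alpha$ is feasible for (2). The *imbalance* of $(i,j)\in M$ is

$$\big|(\alpha_i-\mathtt{ba}_{i\setminus j}(\alpha))-(\alpha_j-\mathtt{ba}_{j\setminus i}(\alpha))\big|.$$

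An outcome is *balanced* if all imbalances vanish, and *Nash* if it is stable and balanced. •

By complementary slackness, stable outcomes exist exactly when (1) has an integral solution. They are then the pairs consisting of a maximum weight matching and a solution of (2) [2], [4]. The hypothesis of [1, Theorem IV.6] is the following.

**(U)** *Program (1) has exactly one solution, and this solution is a matching $M^*$.*

Under (U), let $g>0$ be the difference in value between the best and second-best vertices of (1).

### A. Outcomes from approximate fixed points

We use the offer map of [7]. For each neighbor $j$, agent $i$ keeps a number $a_{ij}\ge0$, its estimate of what it can earn without $j$. The surplus of the edge is $\sigma_{ij}=w_{ij}-a_{ij}-a_{ji}$, and the offer that $i$ receives from $j$ is

$$o_{ij}=\min\big\{w_{ij}-a_{ji},\ \tfrac12(w_{ij}+a_{ij}-a_{ji})\big\}.$$

Equivalently,

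$$o_{ij}=a_{ij}+\min\{\sigma_{ij},\tfrac12\sigma_{ij}\}=w_{ij}-a_{ji}-\tfrac12(\sigma_{ij})_+.\tag{5}$$

Define

$$T_{ij}(a)=\max_{k\in\mathcal N_i\setminus j}(o_{ik})_+,\qquad\alpha_i(a)=\max_{k\in\mathcal N_i}(o_{ik})_+,$$

$$M_\delta(a)=\{(i,j)\in\mathcal E:\sigma_{ij}>2\delta\}.$$

Maxima and minima preserve nonexpansiveness, so $T$ and $\alpha$ are nonexpansive. The map $T$ is piecewise affine with components in $[0,W]$. Also, $\alpha_i=\max\{T_{ij},o_{ij}\}$ for every $j\in\mathcal N_i$.

**Proposition IV.2 (Local properties).** *Let $a$ be a $\delta$-fixed point of $T$ on any network, and let $\alpha=\alpha(a)$. Then:*

(i) *$M_\delta(a)$ is a matching. On its edges, $\alpha_i=a_{ij}+\sigma_{ij}/2$ and $\alpha_i+\alpha_j=w_{ij}$.*

(ii) *$\alpha_i+\alpha_j\ge w_{ij}-\delta$ on every edge.*

(iii) *If $(i,j)\in M_\delta(a)$, then $a_{ij}-\mathtt{ba}_{i\setminus j}(\alpha)\in[-3\delta,2\delta]$, and the imbalance of $(i,j)$ is at most $5\delta$.*

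*Proof.* (i) If $\sigma_{ij}>2\delta$, then $o_{ij}>a_{ij}+\delta\ge T_{ij}$. So $o_{ij}$ is positive and exceeds every other offer to $i$. This can hold for only one $j$, and (5) gives the formulas.

(ii) If $\sigma_{ij}\ge0$, then $o_{ij}+o_{ji}=w_{ij}$. Otherwise, $o_{ij}+T_{ji}\ge(w_{ij}-a_{ji})+(a_{ji}-\delta)$.

(iii) For $k\in\mathcal N_i\setminus j$ we have $\sigma_{ik}\le2\delta$, so $\alpha_k=\max\{T_{ki},o_{ki}\}$ is within $\delta$ of $a_{ki}$. By (5), $o_{ik}-(w_{ik}-\alpha_k)\in[-2\delta,\delta]$. Taking maxima gives $T_{ij}-\mathtt{ba}_{i\setminus j}(\alpha)\in[-2\delta,\delta]$, which implies the first claim. The second follows from (i). ∎

Up to constants, the next result is [7, Theorems 1(a) and 4]. We include a direct proof.

**Proposition IV.3 (Identification of the matching).** *Assume (U), and let $a$ be a $\delta$-fixed point with $0\le\delta<g/(5n(n+1))$. Then $M_0(a)=M_\delta(a)=M^*$, and $(M^*,\alpha(a))$ is a stable outcome with imbalances at most $5\delta$.*

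*Proof.* Put $\mu=g/n$, so $\mu>5(n+1)\delta$. Call $i$ *covered* if it has a partner $i^*$ in $M^*$. Since weights are positive, every edge has a covered endpoint.

*Step 1: a dual solution with margin.* Subtract $2\mu$ from the weights in $M^*$, and $\mu$ from each other edge with two covered endpoints. The value of $M^*$ drops by at most $n\mu=g$ and no other value rises, so $M^*$ remains optimal. Take a dual solution for the modified weights and add $\mu$ at every covered vertex. The resulting $y$ satisfies:

- $y_i+y_j=w_{ij}$ on $M^*$, and $y_i+y_k\ge w_{ik}+\mu$ on other edges;
- $y_i\ge\mu$ at covered vertices, and $y_i=0$ elsewhere.

For covered $i$, put $b_i=a_{ii^*}$, $q_i=b_i-y_i$, and

$$c_i=c_{i^*}=\tfrac12(\sigma_{ii^*})_+=\tfrac12(-q_i-q_{i^*})_+.$$

For $k\in\mathcal N_i\setminus i^*$, we have $o_{ii^*}-\delta\le a_{ik}\le\alpha_i+\delta$ and $\alpha_i\le b_i+\max\{\delta,c_i\}$. By (5),

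$$y_i-q_{i^*}-c_i-\delta\le a_{ik}\le b_i+c_i+2\delta,\tag{6}$$

$$a_{ik}\ge b_i+c_i-\delta\quad\text{if }c_i>0.\tag{7}$$

*Step 2: successors.* We show that each covered $i$ either satisfies $q_i\le\delta-\mu$ or has a covered *successor* $j$ with

$$q_i\le q_j+c_j+2\delta-\mu,\qquad c_j\le c_i+5\delta.\tag{8}$$

If $T_{ii^*}=0$, then $q_i\le\delta-y_i\le\delta-\mu$. Otherwise $T_{ii^*}=o_{ik}\le w_{ik}-a_{ki}$ for some $k\ne i^*$, so

$$q_i\le y_k-a_{ki}+\delta-\mu.$$

If $k$ is uncovered, this gives $q_i\le\delta-\mu$. If $k$ is covered, set $j=k^*$. The lower bound on $a_{ki}$ in (6) gives the first inequality in (8). By (5),

$$b_k\ge o_{ki}-\delta=o_{ik}+a_{ki}-a_{ik}-\delta\ge b_i+a_{ki}-a_{ik}-2\delta.$$

Hence $a_{ki}-b_k\le c_i+4\delta$ by (6). If $c_k>0$, then (7) gives $c_j=c_k\le c_i+5\delta$. If $c_k=0$, that inequality is trivial.

*Step 3: every covered $i$ has $c_i>3\delta$.* Suppose $c_i\le3\delta$, and follow successors from $i$ until a vertex with $q\le\delta-\mu$ is reached. During the first $n$ steps we have $c\le(5n+3)\delta$, so $q$ strictly increases by (8). No vertex can repeat, so the walk ends in fewer than $n$ steps and $q_i\le\delta-\mu$. The same applies to $i^*$. Then $c_i\ge\mu-\delta>3\delta$, a contradiction.

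*Step 4: conclusion.* Step 3 gives $M^*\subseteq M_\delta(a)$. If $i$ is covered and $k\in\mathcal N_i\setminus i^*$, then (5), (7) and $o_{ik}\le b_i+\delta$ give

$$o_{ki}-a_{ki}=o_{ik}-a_{ik}\le2\delta-c_i<-\delta.$$

Thus $\sigma_{ik}<0$, and $M_0(a)=M_\delta(a)=M^*$. If $k$ is uncovered, every offer to it satisfies $o_{ki}<a_{ki}-\delta\le\alpha_k$, which forces $\alpha_k=0$. So $(M^*,\alpha)$ is an outcome. Proposition IV.2 gives $\alpha_i-\mathtt{ba}_{i\setminus i^*}(\alpha)\ge c_i-3\delta>0$, which proves stability. It also bounds the imbalances. ∎

### B. Distributed finite-time convergence to Nash outcomes

Each agent $i$ runs

$$\dot a_{ij}\in\phi_\epsilon\big(T_{ij}(a)-a_{ij}\big),\qquad j\in\mathcal N_i.\tag{9}$$

It claims $\alpha_i(a)$ and regards $j$ as its partner if $\sigma_{ij}>0$. Besides its own state, it uses only $w_{ik}$ and $a_{ki}$ for $k\in\mathcal N_i$. It needs no clock, no identifier, and no knowledge of $n$, $W$ or $g$.

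**Theorem IV.4 (Finite-time convergence to a Nash outcome).** *Assume (U). Let $a(\cdot)$ be any trajectory of (9) with $a(0)\ge0$, and let $t_*=\frac W2+\|a(0)-\frac W2\mathbf 1\|$. In particular, $t_*\le W$ if all initial states lie in $[0,W]$.*

(i) *If $\epsilon=0$, then for every $t\ge t_*$, we have $M_0(a(t))=M^*$ and $(M^*,\alpha(a(t)))$ is a Nash outcome.*

(ii) *If $\epsilon>0$, the same holds for $t\ge t_*+C\epsilon$, and $a(t)$ is constant from that time on. The constant $C$ depends only on the weighted network.*

*The dynamics are distributed over $\mathcal G$, and all states and allocations move at speed at most one.*

*Proof.* By Proposition III.2 in case (i), and Proposition III.3 in case (ii), $a(t)$ is a fixed point of $T$ at the stated times. In case (ii) it is also constant. Apply Proposition IV.3 with $\delta=0$. The allocations inherit the speed bound because $\alpha$ is nonexpansive. ∎

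If there are several Nash allocations, a trajectory in (i) is not guaranteed to stay at the same one. Part (ii) excludes such motion, so it strengthens the convergence to a point asserted in [1]. The next result shows that neither the worst-case time $W$ nor the time $W/2$ obtained from $a(0)=\frac W2\mathbf 1$ can be lowered.

**Proposition IV.5 (Optimality).** *Let $0<\lambda<W/2$. Consider any deterministic procedure whose allocations move at speed at most one.*

(i) *If allocations start at zero, there is a network satisfying (U), with largest weight $W$, on which no stable outcome is reached before time $W-\lambda$.*

(ii) *If each initial allocation depends only on $W$ and the agent's $k$-hop neighborhood, for a fixed $k$, the same holds with time $W/2-\lambda$.*

*Proof.* Let $P_L$ be the path $0,1,\dots,2L$, where $(0,1)$ has weight $W-\lambda$ and all other edges have weight $W$. It satisfies (U) with $M^*=\{(1,2),(3,4),\dots\}$. In a stable outcome $\alpha_0=0$. By induction along the path, odd vertices receive at least $W-\lambda$ and even vertices at most $\lambda$. This proves (i).

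For large $L$, the centers of $P_L$ and $P_{L+1}$ have identical $k$-hop neighborhoods, so they start from the same allocation. Their parities differ, so one of them must move by at least $(W-2\lambda)/2$. ∎

### C. Distributed bargaining with delays and adversaries

Let $H\subseteq\mathcal V$ be the set of honest agents. The others may collude and may send different signals to different neighbors. For $k\notin H$ and $i\in H$, interpret $a_{ki}$ as the value recorded by $i$. We require only that this record be nonnegative and 1-Lipschitz.

Receivers can enforce this without knowing $H$. Agents transmit velocities, and each receiver truncates them to $[-1,1]$ and integrates them without going below zero. Honest signals are unaffected.

Let $\mathcal G_H(t)$ be the subnetwork induced by $H$, enlarged as follows. For each edge $(i,k)$ with $i\in H$ and $k\notin H$, attach a new leaf to $i$ with weight $w_{ik}-a_{ki}(t)$, provided this number is positive.

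**Theorem IV.6 (Robustness).** *Suppose the states of honest agents start in $[0,W]$ and are $\delta$-compliant. Let $t\ge W$.*

(i) *If $H=\mathcal V$, (U) holds, and $\delta<g/(5n(n+1))$, then $(M_0(a(t)),\alpha(a(t)))$ is a stable outcome with imbalances at most $5\delta$.*

(ii) *For any network and any $H$, the honest states, completed by zero states at the new leaves, form a $\delta$-fixed point for $\mathcal G_H(t)$. Hence Proposition IV.2 holds in $\mathcal G_H(t)$. If $\delta=0$ and $\mathcal G_H(t)$ satisfies (U), the honest agents' partners and allocations are those of a Nash outcome of $\mathcal G_H(t)$.*

*Proof.* Proposition III.2 applies to each honest coordinate separately. States on edges between two adversaries play no role and may be set to zero. Part (i) now follows from Proposition IV.3.

For (ii), the offer $o_{ik}$ and the surplus $\sigma_{ik}$ depend on $w_{ik}$ and $a_{ki}$ only through their difference. They are therefore unchanged when $k$ is replaced by the corresponding leaf with state zero. A leaf has no other neighbor, so its residual is zero. If the difference is nonpositive, then $o_{ik}\le0$ and $\sigma_{ik}\le0$, and deleting the edge affects no other residual and no allocation. Now apply Propositions IV.2 and IV.3. ∎

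Thus, from time $W$ on, the adversaries act only as outside options worth at most their true edge weights. By Lemma III.4, delays of at most $\nu$ give $\delta=\nu$.

Under (U), the one-bit implementation with $h=\min\{\zeta/10,\ g/(11n(n+1))\}$ yields a stable outcome with imbalances at most $\zeta$ after

$$\lceil W/h\rceil=O\big(W\max\{\zeta^{-1},n^2/g\}\big)$$

rounds. This is the order given by Halpern iteration, using one bit per neighbor per round.

### D. Distributed finite-time convergence in the presence of ties

Without (U), fixed points of $T$ need not give outcomes. On $K_{2,3}$ with unit weights, $a\equiv\frac12$ is a fixed point that allocates $\frac52$ in total, while no matching has weight above $2$. We therefore use a cascade, as in [1]. Its first stage solves (1), and its second stage balances the allocations.

Given $m$, call $i$ *saturated* if $\sum_jm_{ij}=1$. Agent $i$ keeps two states $(\gamma_i,\beta_i)$, whose respective targets $(A_i,B_i)$ are

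$$B_i=\max_{k\in\mathcal N_i:\,m_{ik}<1}(w_{ik}-\gamma_k)_+,$$

$$A_i=\begin{cases}\frac12\Big(B_i+\min\limits_{j:\,m_{ij}>0}(w_{ij}-\beta_j)\Big)_+,&i\text{ saturated},\\0,&\text{otherwise}.\end{cases}\tag{10}$$

On the nonnegative orthant, this map is nonexpansive and piecewise affine, with components in $[0,W]$. The next result extends to fractional matchings the principle that balance on an optimal matching implies stability, see [5] and [1, Proposition IV.5].

**Proposition IV.7 (Balancing on a fractional matching).** *Let $m$ solve (1), and let $(\gamma,\beta)$ be a fixed point of (10). Then $\gamma$ solves (2). If a stable outcome exists, $(M,\gamma)$ is Nash for every maximum weight matching $M$.*

*Proof.* Put $s_i=\gamma_i-\beta_i$ and $e_{ij}=w_{ij}-\gamma_i-\gamma_j$. The fixed-point equations give:

- **(a)** $e_{ik}\le-s_i$ whenever $m_{ik}<1$, with equality for some such $k$ if $\beta_i>0$.
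- **(b)** If $i$ is saturated, $s_i\ge\min_{j:\,m_{ij}>0}(e_{ij}+s_j)$. If $\gamma_i>0$, then $i$ is saturated and equality holds.

*Step 1: $s\ge0$.* Suppose $\min_is_i=-\mu<0$, and let $S$ be the set of minimizers. Let $y$ solve (2), and put $d=\gamma-y$. We claim that each $k\in S$ has either $d_k\ge0$ or $d_k=-d_j$ for some $j\in S$.

If $k$ is unsaturated, then $\gamma_k=y_k=0$. Otherwise, (b) gives $j$ with $m_{kj}>0$ and $e_{kj}+s_j\le-\mu$, so $e_{kj}\le0$. Complementary slackness gives $y_k+y_j=w_{kj}$. If $\gamma_j=0$, then $\gamma_k\ge w_{kj}\ge y_k$. If $\gamma_j>0$, then (b) gives

$$-\mu\le s_j\le e_{kj}+s_k\le-\mu.$$

Thus $j\in S$ and $e_{kj}=0$, so $d_k=-d_j$. This proves the claim.

Choose $i\in S$ maximizing $d_i$. The claim implies $d_i\ge0$ and $d_i+d_k\ge0$ for all $k\in S$. Since $\beta_i=\gamma_i+\mu>0$, property (a) gives $k$ with $m_{ik}<1$ and $e_{ik}=\mu$. Applying (a) at $k$ shows that $k\in S$. But feasibility of $y$ gives $d_i+d_k\le-e_{ik}<0$, a contradiction.

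*Step 2: optimality.* If $m_{ij}<1$, then $e_{ij}\le0$ by (a). If $m_{ij}=1$, then (b) gives

$$s_i\ge e_{ij}+s_j,\qquad s_j\ge e_{ij}+s_i,\tag{11}$$

so again $e_{ij}\le0$. Thus $\gamma$ is feasible for (2).

Now let $m_{ij}>0$. By feasibility we may assume $\gamma_i>0$, so $s_i\le e_{ij}+s_j$ by (b). If $\gamma_j>0$, adding the symmetric inequality gives $e_{ij}\ge0$. If $\gamma_j=0$, then $s_j\le0\le s_i$ gives the same conclusion. Hence $e_{ij}=0$ on the support of $m$. Since $\gamma$ vanishes at unsaturated vertices, it is optimal by complementary slackness.

*Step 3: balance.* If a stable outcome exists, Step 2 shows that $(M,\gamma)$ is stable. Let $(i,j)\in M$. If $m_{ij}=1$, then $\beta_i$ and $\beta_j$ are the two best alternatives, and (11) gives $s_i=s_j$.

If $m_{ij}<1$, then either $i$ is unsaturated and $\gamma_i=0$, or $i$ has a neighbor $k\ne j$ with $m_{ik}>0$ and hence $e_{ik}=0$. With stability, both cases give $\mathtt{ba}_{i\setminus j}(\gamma)=\gamma_i$. The same holds for $j$, so the imbalance is zero. ∎

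The first stage uses two standard devices, the bipartite double cover and lexicographic perturbation. The double cover $\tilde{\mathcal G}$ has vertices $i',i''$, both simulated by agent $i$. It has an edge $(i',j'')$ of weight $w_{ij}$ for each ordered pair of neighbors.

Let $\eta_0>0$ be the difference between the two largest distinct weights of matchings of $\tilde{\mathcal G}$. For integer weights, $\eta_0\ge1$. Give the ordered pairs distinct positive integer labels $\ell_{ij}$, known to both endpoints, and add $\eta2^{-\ell_{ij}}$ to the weight of $(i',j'')$.

In the *cascade*, agents run (9) on this perturbed network. They set $m_{ij}$ to half the number of the edges $(i',j'')$, $(j',i'')$ lying in $M_0(a)$. At the same time, they run (3) for the map (10) with the current $m$. Both stages use $\epsilon=0$.

**Theorem IV.8 (Finite-time convergence without uniqueness).** *Suppose $\mathcal G$ has a stable outcome, $0<\eta\le\eta_0$, and all states start in $[0,W]$. Along every trajectory of the cascade, for all $t\ge2W+\eta$, the pair $(M,\gamma(t))$ is a Nash outcome for every maximum weight matching $M$.*

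*If $\mathcal G$ is bipartite, the same holds with labels $\ell_{ij}=\ell_{ji}$ that are distinct across edges, and then $m(t)$ is itself a maximum weight matching.*

*Proof.* The perturbations sum to less than $\eta_0$, and distinct edge sets have distinct perturbation sums. So the perturbed network has a unique maximum weight matching, which is also maximum for the unperturbed weights. Being bipartite, it satisfies (U). By Theorem IV.4, $M_0(a(t))$ equals this matching for $t\ge W+\eta$.

The resulting $m$ is feasible for (1), with half the unperturbed weight of this matching. Conversely, every feasible point of (1) lifts to a feasible point for $\tilde{\mathcal G}$ with twice the value. Since $\tilde{\mathcal G}$ is bipartite, it follows that $m$ solves (1).

The second-stage states remain in $[0,W]$ throughout, and their target map is fixed from time $W+\eta$ on. Propositions III.2 and IV.7 now give the first assertion.

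If $\mathcal G$ is bipartite and the labels are symmetric, the perturbed network consists of two identically weighted copies of $\mathcal G$. The perturbation argument applies to each copy. Both select the same matching, so $m$ is integral. ∎

**Remark IV.9 (Scope).** For integer weights, $\eta=1$ works for every network size. In a non-bipartite network with ties, the theorem delivers the allocation but does not select a matching. With equal weights, that selection contains the problem of finding a perfect matching in a general graph, and we claim no size-independent bound for it. •

## V. Conclusions and future work

Under the hypothesis of [1], agents with 1-hop information, unit speed, and initial states in $[0,W]$ reach an exact Nash outcome by time $W$. No unit-speed procedure has a better worst-case bound. The coordinatewise argument behind this result also controls the effects of delays, sampling, and adversaries. With labels and a small perturbation, a cascade extends the result for allocations to every network with a stable outcome.

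Several questions remain. We do not know whether $\eta$ can be dispensed with for arbitrary real weights, or whether a matching can be selected in size-independent time in non-bipartite networks with ties. The constant $C$ in Proposition III.3 has not been optimized. The optimal number of communication rounds for a prescribed imbalance is also not determined here.

## References

[1] D. Richert and J. Cortés, "Distributed linear programming and bargaining in exchange networks," in *American Control Conference*, 2013.

[2] D. Richert and J. Cortés, "Distributed bargaining in dyadic-exchange networks," *IEEE Transactions on Control of Network Systems*, vol. 3, 2016. arXiv:1406.0533.

[3] S. C. Rochford, "Symmetrically pairwise-bargained allocations in an assignment market," *Journal of Economic Theory*, vol. 34, 1984.

[4] J. Kleinberg and É. Tardos, "Balanced outcomes in social exchange networks," in *ACM Symposium on Theory of Computing*, 2008.

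[5] Y. Azar, B. Birnbaum, L. E. Celis, N. R. Devanur, and Y. Peres, "Convergence of local dynamics to balanced outcomes in exchange networks," in *IEEE Symposium on Foundations of Computer Science*, 2009. arXiv:0907.4356.

[6] M. Draief and M. Vojnović, "Bargaining dynamics in exchange networks," arXiv:1202.1089.

[7] M. Bayati, C. Borgs, J. Chayes, Y. Kanoria, and A. Montanari, "Bargaining dynamics in exchange networks," *Journal of Economic Theory*, vol. 156, 2015. Theorem numbers refer to arXiv:1004.2079.

[8] J. P. Contreras and R. Cominetti, "Optimal error bounds for non-expansive fixed-point iterations in normed spaces," *Mathematical Programming*, vol. 199, 2023.

[9] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM Journal on Control and Optimization*, vol. 38, 2000.

[10] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

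[11] V. Leplat, S. Mayorga, R. Hildebrand, and A. Gasnikov, "Norm-constrained flows and sign-based optimization: Theory and algorithms," arXiv:2508.18510.

[12] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[13] K. Murota and A. Shioura, "Exact bounds for steepest descent algorithms of L-convex function minimization," *Operations Research Letters*, vol. 42, 2014.

[14] A. Soleymani and G. Farina, "A quasipolynomial algorithm for $\ell_\infty$ contractions," arXiv:2610.30122.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, 1952.

[16] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
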